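# Trading time for accuracy in conditional distribution search

Claude

*Autonomous unpublished manuscript*

**Abstract**

In agnostic conditional distribution search, some disjunction over $n$ attributes has probability at least $\mu$ and conditional error at most $\epsilon$, and we must find a disjunction that is nearly as good. Juba's algorithm loses a factor $O(n/\mu)$ in the error. The best published polynomial-time factor is $\tilde O(n^{1/3})$, and factors polynomially below $n^{1/4}$ are conjectured to require superpolynomial time. We study how much time they require. Let $\alpha=(9+\sqrt{33})/4\approx3.686$. We prove three results.

1. For every $1\le A\le\sqrt n$, a disjunction of probability at least $(1-\gamma)\mu$ and conditional error $\tilde O(A)\,\epsilon$ can be found in time $2^{\tilde O(n/A^{\alpha}+\sqrt n/A)}$. The same trade-off holds, deterministically, for Partial Red-Blue Set Cover.
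2. The same factor can be achieved in time $\mathrm{poly}^{1+n/A^3}$. This includes the known polynomial-time bound, up to logarithmic factors.
3. Tests of degree $\tilde\Omega(n/A^4)$ fail to detect a gap of $\Omega(A)$. Under the low-degree heuristic, therefore, $\alpha$ cannot be replaced by a number larger than 4.

## 1 Introduction

What does an accurate explanation cost? In the *conditional distribution search* problem of Juba [16], we see random examples $(x,b)$ and look for a simple event, not too rare, on which $b$ is almost always 1. When some disjunction explains $b$ perfectly, elimination finds a good one. When the best disjunction has conditional error $\epsilon$, Theorems 8 and 9 of [16] find one with conditional error $O(n\epsilon/\mu)$.

Later work reduced this factor. Zhang, Mathew and Juba [19] obtained $\tilde O(\sqrt n)$ by adapting Peleg's algorithm [18] for Red-Blue Set Cover. The algorithm of Chlamtáč, Makarychev and Vakilian [11] for the partial version of that problem gives $\tilde O(n^{1/3})$. They also show, assuming the Hypergraph Dense-versus-Random conjecture [10], that the covering problem has no polynomial-time $n^{1/4-\eta}$-approximation for any constant $\eta>0$.

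We ask how the running time must grow as the factor $A$ is pushed below these thresholds. Such trade-offs have been studied for many hard problems [3, 5, 12]. Here, splitting the literals into $A$ blocks and searching each block exhaustively gives factor $\tilde O(A)$ in time about $2^{O(n/A)}$. We know of no better published bound for factors polynomially below $n^{1/3}$. Agnostic learners that may output arbitrary hypotheses achieve factor $n^{1/3+\eta}$ in polynomial time [2], and optimal error in time $2^{\tilde O(n^{1/3})}$ [14]. They do not return a disjunction, however, and in condition search the disjunction is the object we want.

We replace $n/A$ by $n/A^{3.686}$ for all $A\le n^{0.186}$, and we go below $n/A^3$ throughout the range $1\ll A\ll n^{1/4}$. At $A=n^{1/6}$, for example, the time falls from roughly $2^{n^{0.833}}$ to $2^{n^{0.386}}$, while our lower bound points to $2^{n^{0.333}}$. We do not improve the polynomial-time exponent, and the lower bound applies only to low-degree tests.

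The algorithm spends its time in two ways. It guesses $T$ false positives of the optimal condition at once, and this alone yields the exponent 3. It also tries every group of about $T$ literals, which is the source of the further gain. If a small part of the optimal condition has few false positives, exhaustive search finds it. If it has many, then one guess exposes all of them at once.

Several ingredients are borrowed. Stars and two-step neighborhoods are the "hair" and "backbone" steps of the log-density method [4, 10]. The passage to an extremal subinstance is a standard density increment, as in [1]. The sources of other lemmas are given where they appear.

## 2 Conditions versus red-blue covers

**Definition 1 (Agnostic condition search)** *We are given $\mu,\epsilon\in(0,1]$, $\gamma,\delta\in(0,1/2]$, and i.i.d. examples from a distribution on $\{0,1\}^n\times\{0,1\}$. Some disjunction $c^*$ has $\Pr[c^*]\ge\mu$ and $\Pr[b=0\mid c^*]\le\epsilon$. An algorithm achieves* factor $\rho$ *if, with probability $1-\delta$, it outputs a disjunction $c$ with*

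1. $\Pr[c]\ge(1-\gamma)\mu$, *and*
2. $\Pr[b=0\mid c]\le\rho\epsilon$.

Throughout, $\alpha$ is the larger root of $2\alpha^2-9\alpha+6=0$.

**Theorem 2** *Let $1\le A\le\sqrt n$. Using $m=O\big(\frac{n+\log(1/\delta)}{\gamma^2\epsilon\mu}\big)$ examples, factor $A\log^{O(1)}(nm)$ can be achieved in either of the running times*

$$\text{(a)}\quad (nm)^{O(1+n/A^3)},\qquad\qquad\text{(b)}\quad 2^{(n/A^{\alpha}+\sqrt n/A)\log^{O(1)}(nm)}.$$

In *Partial Red-Blue Set Cover* we are given $n$ sets, at most $m$ red and $m$ blue elements, and a target $s$. We must choose sets that cover at least $s$ blue elements and as few red elements as possible.

**Theorem 3** *For $1\le A\le\sqrt n$, Partial Red-Blue Set Cover can be deterministically approximated within $A\log^{O(1)}(nm)$ in either of the running times (a) and (b).*

The passage from covers to conditions follows [19].

**Proof of Theorem 2:** Create a blue element for each example and a red element for each negative example. Each of the $2n$ literals gives the set of elements whose examples satisfy it. Write $p(c)=\Pr[c]$ and $e(c)=\Pr[c\wedge b=0]$, and let $\hat p,\hat e$ be the empirical versions. By Chernoff and union bounds, with probability $1-\delta$ all $4^n$ disjunctions satisfy

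$$|\hat p-p|\le\tfrac\gamma2\max\{p,\mu\},\qquad|\hat e-e|\le\tfrac12\max\{e,\epsilon\mu\}.$$

In particular, $\hat p(c^*)\ge(1-\gamma/2)\mu$ and $\hat e(c^*)\le2\epsilon\hat p(c^*)$.

Run the algorithm of Theorem 3, whose factor we call $\rho$, for every feasible $s\ge(1-\gamma/2)\mu m$. Keep the output $c$ with the least $\hat e/\hat p$. The choice $s=m\hat p(c^*)$ shows that $\hat e(c)\le2\rho\epsilon\hat p(c)$. The displayed bounds give $p(c)\ge(1-\gamma)\mu\ge\mu/2$ and $\hat p(c)\le\frac32p(c)$. Hence $e(c)\le2\hat e(c)+\epsilon\mu\le(6\rho+2)\epsilon\,p(c)$. ■

## 3 Purchase plans

Index the sets by $J=[n]$, and let $V=[m]$ contain the red elements. Let $R(j)\subseteq V$ be the red part of set $j$. Put $R(Q)=\bigcup_{j\in Q}R(j)$ and $N(v)=\{j:v\in R(j)\}$.

Let $L=\lceil\log_2(nm)\rceil+3$. We write $x\lesssim y$ if $x\le L^{O(1)}y$ with an absolute constant in the exponent, and $x\approx y$ if $x\lesssim y\lesssim x$.

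We need three tools. The first is a version of [11, Lemma 3.1].

**Lemma 4 (Trimming)** *Let $U\subseteq J$, $P\subseteq V$ and $B>0$. From $U,P,\lceil B\rceil$ we can compute in polynomial time at most $L$ triples $(U',P',w)$, with $U'\subseteq U$, $P'\supseteq P$ and $|P'\setminus P|\le LB$, such that*

$$|R(j)\setminus P'|\le w\quad(j\in U'),\qquad|N(v)\cap U'|\le|U|w/B\quad(v\notin P').$$

*For every $S\subseteq U$, one of the triples has at least $|S|/L$ indices $j\in S\cap U'$ with $|R(j)\setminus P'|\ge w/2$.*

**Proof:** Let $w_i=m/2^i$ for $0\le i\le\log_2m$, followed by a final value $w_i=0$. Starting from $P_{-1}=P$, define

$$U_i=\{j\in U:|R(j)\setminus P_{i-1}|\le w_i\},\qquad P_i=P_{i-1}\cup\{v:|N(v)\cap U_i|>|U|w_i/\lceil B\rceil\}.$$

Counting incidences shows that each step adds fewer than $\lceil B\rceil$ elements, and hence at most $B$. If $i$ is the last index with $j\in U_i$, then $|R(j)\setminus P_i|\ge w_i/2$. Take the most common such index among the members of $S$. ■

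The second tool is a parametric form of the least-expanding-set computation of [9, 10].

**Lemma 5 (Rounding)** *From $U\subseteq J$ and $P\subseteq V$ we can compute in polynomial time $L$ subsets of $V\setminus P$ with the following property. For every nonempty $Q\subseteq U$, one of these sets $F$ and some $Q'\subseteq Q$ satisfy*

$$|Q'|\ge|Q|/L,\qquad R(Q')\subseteq P\cup F,\qquad|F|\le2L\frac{|U|}{|Q|}\,|R(Q')\setminus P|.$$

**Proof:** Put $f(Z)=|R(Z)\setminus P|$ and $\theta_i=2^i/(2n)$ for $0\le i<L$. By a minimum cut, find $Z_i\subseteq U$ minimizing $f(Z)-\theta_i|Z|$, and let $F_i=R(Z_i)\setminus P$.

Comparison with the empty set gives $|F_i|\le\theta_i|U|$, so $F_0=\emptyset$. Comparison with $Z_i\cup Q'$ gives $f(Q')\ge\theta_i|Q'|$ for all $Q'\subseteq U\setminus Z_i$. Since $\theta_{L-1}>m$, this forces $Z_{L-1}=U$.

Group the members of $Q$ by the first $Z_i$ that contains them, and let $Q'$ be the largest group. If its index is 0, we are done. Otherwise $f(Q')\ge\theta_i|Q|/(2L)$, and $F_i$ works. ■

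A *star* centered at $v$ is a nonempty subset of $N(v)$.

**Lemma 6 (Stars)** *Suppose every member of a nonempty $S\subseteq J$ has at least $w>0$ red elements in $G$, where $|G|\le k$. Then at least half of $S$ can be partitioned into stars of size $\lceil|S|w/(2k)\rceil$ centered in $G$.*

**Proof:** While more than half of $S$ remains, averaging over $G$ supplies another such star. ■

A *program* is a sequence of lines, each of which produces a subset of $J$ or of $V$. A line may produce:

- an interval, possibly empty;
- the union, intersection or difference of two earlier sets;
- $\{v:|N(v)\cap U|\ge h\}$ or $\{j:|R(j)\cap F|\ge h\}$, for an earlier set $U$ or $F$;
- one of the sets computed by Lemma 4 or Lemma 5 from earlier sets.

All numerical parameters are integers of size $O(nm)$. Thus all programs of length $\ell$ can be run in total time $(\ell nm)^{O(\ell)}$. Note that $R(Q)$ has a program of length $O(|Q|)$.

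**Definition 7 (Plans)** *An $\ell$-plan of depth $d$ is a rooted tree with at most $d$ levels. Each node is labeled by a subset of $V$ that has a program of length at most $\ell$.* Over *a set $P\subseteq V$, a node pays for the elements of its label that lie neither in $P$ nor in an ancestor's label. The* cost *of the plan is the total payment. The plan* serves *$Q\subseteq J$ if, for each $j\in Q$, the labels on some path from the root cover $R(j)\setminus P$. By default, $P=\emptyset$.*

A plan may have many nodes, so we cannot enumerate plans. We can, however, compete with them by the recursive greedy method [8].

**Lemma 8** *Fix $d$. There is an algorithm that takes $\ell$, $P$ and a monotone submodular function $g$ on $J$ with $g(\emptyset)=0$, and runs in time $(\ell nm)^{O(\ell)}$. If an $\ell$-plan of depth $d$ and cost $C$ over $P$ serves a set $Q$ with $g(Q)>0$, the algorithm returns a set $Z$ with $g(Z)>0$ and*

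$$|R(Z)\setminus P|/g(Z)\le2^dC/g(Q).$$

**Proof:** For each possible root label $F$, start with $Z=\{j:R(j)\subseteq P\cup F\}$. If $d>1$, repeatedly call the algorithm for depth $d-1$ on $P\cup F$ and the marginal function $g(Z\cup\cdot)-g(Z)$, and add its output to $Z$. Stop when a call finds no set of positive value, which happens within $n+1$ calls. Return the set of best ratio among all the sets $Z$ seen with $g(Z)>0$.

Consider the correct $F$, and write $C=C_0+C_1$, where $C_0$ is the root's payment. While $g(Z)<g(Q)/2$, the sets served by the subtrees have total marginal value at least $g(Q)/2$. Some subtree therefore has ratio at most $2C_1/g(Q)$, and by induction the call returns a set of ratio at most $2^dC_1/g(Q)$. The first $Z$ with $g(Z)\ge g(Q)/2$ thus satisfies

$$|R(Z)\setminus P|\le C_0+2^dC_1\,g(Z)/g(Q)\le2^dC\,g(Z)/g(Q).\qquad■$$

It remains to show that good plans exist.

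**Theorem 9** *Let $S_0\subseteq J$ be nonempty, with $|R(S_0)|\le K$ and $1\le K\le m$. Let $1\le A\le n$, let $T\ge1$ be an integer, and put $\pi=AK/|S_0|$. Call a plan* cheap *for a nonempty set $Q$ if it serves $Q$ at cost $\lesssim\pi|Q|$. Then some nonempty $Q\subseteq S_0$ has a cheap $\ell$-plan of depth 3, where*

*(a) $\ell=O(T)$, if $n\le TA^3$;*

*(b) $\ell=TL^{O(1)}$, if $n\le TA^\alpha$ and $n\le T^2A^2$.*

**Proof of Theorem 3:** Take $T=\lceil n/A^3\rceil$ or $T=\lceil n/A^\alpha+\sqrt n/A\rceil$. Let $S^*$ be an optimal solution, with $K$ red elements. The case $K=0$ is handled by trying the collection of all sets that have no red element.

Apply Theorem 9 repeatedly to the part of $S^*$ not yet served. This partitions $S^*$ into sets $Q_i$ that have plans of costs $C_i$, and a harmonic sum gives $\sum_iC_i\lesssim AK$.

The algorithm works in rounds. Suppose $s'>0$ more blue elements are needed. Let $g(Z)$ be the number of new blue elements covered by $Z$, capped at $s'$. Then $\sum_ig(Q_i)\ge g(S^*)=s'$, so some $i$ has $C_i/g(Q_i)\lesssim AK/s'$. Lemma 8 finds a set $Z$ that lowers $s'$ by $g(Z)>0$ and has $|R(Z)|\lesssim AK\,g(Z)/s'$. We add $Z$ to the solution. A second harmonic sum bounds the total number of red elements by $L^{O(1)}AK$. ■

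We begin the proof of Theorem 9 with two easy cases. Put

$$Y=\frac{|S_0|}{AT},\qquad\text{so that}\qquad\pi=\frac K{TY}.$$

If $Y\le1$, label the root by the red elements of $T$ independent uniform members of $S_0$. Give it a child labeled $R(j)$ for each $j\in S_0$. An element lying in a fraction $p$ of these sets is paid for by $|S_0|p(1-p)^T\le|S_0|/T$ children in expectation. Some outcome therefore has cost at most $K+K|S_0|/T\le2\pi|S_0|$.

If $n\le A|S_0|$, apply Lemma 5 with $U=J$, $P=\emptyset$ and $Q=S_0$. It gives a single label of size at most $2LAK$ that serves $|S_0|/L$ indices.

We may now assume that $Y>1$ and $n>A|S_0|$.

**Proof of Theorem 9(a):** Let $X=n/|S_0|$, so that $XY\le A^2$. Trim $J$ with $B=AK$ and $S=S_0$. This gives a triple $(U_1,P,w)$ and a set $S_1\subseteq S_0\cap U_1$ of at least $|S_0|/L$ indices, each with at least $w/2$ red elements outside $P$. If $w\le\pi$, the root $P$ with children $R(j)$, $j\in S_1$, is cheap.

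Otherwise, Lemma 6 with $G=R(S_0)\setminus P$ gives stars of size $\gtrsim Aw/\pi$. Each center $v$ has $|N(v)\cap U_1|\le Xw/\pi$. Take $T$ of these stars, or all of them if there are fewer. Their union $S_2$ has size $\gtrsim TA$. The union $U_2$ of the corresponding sets $N(v)\cap U_1$ has a program of length $O(T)$, and $|U_2|\lesssim(X/A)|S_2|$.

Lemma 5, applied to $S_2\subseteq U_2$ over the empty set, gives one label that serves $\gtrsim TA$ indices. Its size is $\lesssim XK/A\le AK/Y=\pi TA$. ■

## 4 Cheap plans beyond the exponent 3

This section proves Theorem 9(b). Since $|S_0|<n/A\le AT^2$, we have

$$1<Y\le T.$$

Let $t=TL^C$, where $C$ is a large absolute integer. **No constant hidden in $\lesssim$ below depends on $C$**, so we may choose $C$ last.

**An extremal subinstance.** For nonempty $U\subseteq J$, let $\Psi(U)=|S_0\cap U|^\alpha/|U|$. Start with $U=J$. As long as appending at most $C't$ lines to the current program can produce a set that doubles $\Psi$, replace $U$ by that set. Here $C'$ is an absolute constant large enough for the constructions below. Since $1/n\le\Psi\le n^{\alpha-1}$ throughout, there are at most $4L$ replacements.

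Fix the final $U$. Call a set *available* if it can be produced by at most $C't$ further lines. Available sets have programs of length $TL^{O(1)}$, and all our labels will be available. Put

$$S=S_0\cap U,\qquad r=|S|,\qquad X=|U|/r,\qquad a=r/(TY),$$

so that $\pi r=aK$. From $\Psi(U)\ge\Psi(J)\ge(TY)^\alpha/T$ we get $|U|\le Ta^\alpha$. Equivalently,

$$XY\le a^{\alpha-1}.\tag{1}$$

In particular, $a>1$. By the stopping rule, every available $W\subseteq J$ satisfies

$$|W|\ge\tfrac12Xr\,\big(|S\cap W|/r\big)^\alpha.\tag{2}$$

Trim $U$ over the empty set with $B=aK$. This gives a triple $(U_1,P,w)$ with $|P|\le L\pi r$, and a set $S_1\subseteq S\cap U_1$ of at least $r/L$ indices, each with at least $w/2$ red elements outside $P$. If $w\le\pi$, the root $P$ with children $R(j)$, $j\in S_1$, is cheap. So assume that $\omega=w/\pi>1$. We have

$$|R(j)\setminus P|\le w\quad(j\in U_1),\qquad|N(v)\cap U_1|\le X\omega\quad(v\notin P).\tag{3}$$

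**Packing clusters.** A *cluster* is a pair $(W,Q)$ with $\emptyset\ne Q\subseteq W\cap S_1$. Its *size* is $|Q|$ and its *ratio* is $|W|/|Q|$. The next lemma is where exhaustive search over small groups enters.

**Lemma 10** *Let $P'\subseteq V$ and $\Lambda\subseteq R(S_0)$. Let $(W_i,Q_i)$ be clusters of size at least $q$ and ratio at most $\xi$, with the $Q_i$ disjoint. Suppose that $|R(j)\setminus(P'\cup\Lambda)|\le\pi$ for every $j\in\bigcup_iQ_i$. Suppose also that, after $O(T)$ common lines beyond the program for $U$, the set $P'$ and each $W_i$ take $O(1)$ lines.*

*Then there is an available $F\subseteq V\setminus P'$ such that $k=|F\cap\Lambda|$ satisfies $|F|\le8L\xi k$, and one of the following holds:*

*(i) $k\ge t\pi\min\{q,T\}/L$;*

*(ii) a plan of depth 2 over $P'$, with root $F$, serves a set $Q\subseteq\bigcup_iQ_i$ with $|Q|\ge\sum_i|Q_i|/(2L)$, at cost at most $|F|+2\pi|Q|$.*

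**Proof:** Using intervals of $J$, cut each cluster of size greater than $2T$ into clusters of size between $T$ and $2T$. Discard the pieces of ratio greater than $2\xi$. This loses at most half of each $Q_i$.

Start with $F=\emptyset$ and process the clusters in turn. For each one, Lemma 5 over $P'\cup F$ gives a subset $Q'$ and a red set $F'$. Let $e=|R(Q')\setminus(P'\cup F)|$.

If $e\le2\pi|Q'|$, give the root a child labeled $R(Q')$. This label takes $O(T)$ lines.

Otherwise, add $F'$ to $F$. At most $\pi|Q'|<e/2$ of the $e$ elements lie outside $\Lambda$. So $k$ rises by at least $e/2\ge\pi\min\{q,T\}/L$, while $|F|$ rises by at most $4L\xi e$.

In both cases $Q'$ is served. If $t$ additions occur, we stop, and (i) holds. If not, (ii) holds. Each addition takes $O(1)$ lines, so $F$ is available. ■

We always have $k\le K=T\pi Y\le T^2\pi$. Since $t=TL^C$ with $C$ large, alternative (i) is therefore excluded as soon as we know that

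$$k\lesssim T\pi q.\tag{4}$$

Call a cluster *good* if its size is $\gtrsim Y$, its ratio is $\lesssim a$, and $W$ takes $O(1)$ lines beyond $U_1$ and $P$. The main step is the following.

**Lemma 11** *Every $S'\subseteq S_1$ with $|S'|\ge|S_1|/2$ contains a nonempty set $Q$ that either belongs to a good cluster $(W,Q)$ or has a cheap plan of depth 2 over $P$.*

**Proof of Theorem 9(b):** Apply Lemma 11 repeatedly, removing $Q$ each time, until half of $S_1$ has been removed.

If the sets with cheap plans make up at least a quarter of $S_1$, attach these plans below a root labeled $P$. The result is cheap, because it serves $\gtrsim r$ indices and $|P|\lesssim\pi r$.

Otherwise, the good clusters make up at least a quarter of $S_1$. Apply Lemma 10 to them with $P'=P$ and $\Lambda=R(S_0)$. Since $k\le T\pi Y\lesssim T\pi q$, alternative (ii) holds. The plan serves $\gtrsim r$ indices, and $|F|\lesssim aK=\pi r$. Attach it below a root labeled $P$. ■

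To prove Lemma 11, we first carry (2) over from indices to red elements. The pruning argument is modeled on [10, Claim 3.2].

**Lemma 12** *For $S'$ as in Lemma 11, there are $S''\subseteq S'$ with $|S''|\ge|S'|/2$, and $\Lambda\subseteq R(S_0)\setminus P$, such that:*

*(i) every $j\in S''$ has $|R(j)\setminus(P\cup\Lambda)|<\pi$;*

*(ii) if $F\subseteq V\setminus P$ and $k=|F\cap\Lambda|>0$, then for some $0<h\le\pi$ the set $W=\{j\in U_1:|R(j)\cap F|\ge h\}$ satisfies*

$$|W|\le|F|X\omega/h,\qquad|W\cap S''|\gtrsim ak/h;$$

*(iii) if such an $F$ takes $O(t)$ lines, so that $W$ is available, then $|F|\gtrsim\frac{aK}{\omega}(k/K)^\alpha$.*

**Proof:** Let $\tau=\pi|S'|/(2K)$, so that $\tau\gtrsim a$. Start with $S''=S'$ and $\Lambda=R(S_0)\setminus P$. While some nonempty $E\subseteq\Lambda$ has

$$\sum_{j\in S''}\min\{|R(j)\cap E|,\pi\}\le\tau|E|,$$

remove $E$ from $\Lambda$, and then remove from $S''$ every index that violates (i). Each removed index has contributed at least $\pi$ to these sums, whose total is at most $\tau K$. So at most $|S'|/2$ indices are removed.

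For (ii), take $E=F\cap\Lambda$. The displayed sum now exceeds $\tau k$. Its nonzero terms fall into at most $L$ ranges $[h,2h)$ with $h\le\pi$, so one range contains at least $\tau k/(2Lh)$ terms. This is the lower bound on $|W\cap S''|$. The upper bound on $|W|$ follows from (3) by counting incidences.

For (iii), combine (ii) with (2), and use $a/r=\pi/K$:

$$|F|\gtrsim\frac{hr}\omega\Big(\frac\pi h\cdot\frac kK\Big)^\alpha\ge\frac{\pi r}\omega\Big(\frac kK\Big)^\alpha.\qquad■$$

When Lemma 10 is applied with this $\Lambda$ and with $P'\supseteq P$, part (iii) and the bound $|F|\le8L\xi k$ give

$$(k/K)^{\alpha-1}\lesssim\xi\omega/a.\tag{5}$$

**Proof of Lemma 11:** Take $S''$ and $\Lambda$ from Lemma 12. By Lemma 6 with $G=R(S_0)\setminus P$, at least half of $S''$ splits into stars of size

$$q=\big\lceil|S''|w/(4K)\big\rceil\approx a\omega.$$

Pair each star with $N(v)\cap U_1$, where $v$ is its center. By (3), these *star clusters* have ratio $\lesssim X/a$. There are four cases.

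*Case 1: $X\le a$.* The cluster $(U_1,S')$ has ratio $\lesssim X$ and size $\gtrsim r\ge Y$, so it is good.

*Case 2: $a<X\le a^2$ and $X\omega\le a^{3/2}$.* By (1), $Y\le a^{\alpha-2}\le a^2$. Take one star cluster $(W_0,Q)$. If $q\ge Y$, it is good. So suppose that $q<Y\le T$. If $|R(Q)\setminus P|\le2\pi q$, the single label $R(Q)$ is a cheap plan.

Otherwise, let $F=R(W_0)\setminus P$. Then $|F|\le X\omega w$ by (3), and $k=|F\cap\Lambda|\ge\pi q\gtrsim aw$ by Lemma 12(i). Lemma 12(ii) gives a cluster $(W,W\cap S'')$ with

$$\text{size}\gtrsim\frac{a^2w}h\ge a^2\ge Y,\qquad\text{ratio}\lesssim\frac{(X\omega)^2}{a^2}\le a.$$

This cluster is good.

*Case 3: $a<X\le a^2$ and $X\omega>a^{3/2}$.* Put $z=X\omega/a^2$, so that $z>a^{-1/2}$. Apply Lemma 10 to the star clusters with $P'=P$. By (5), $k\lesssim Kz^{1/(\alpha-1)}$. The definition of $\alpha$ gives $2(4-\alpha)(\alpha-1)=\alpha-2$. Together with (1), this yields

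$$z^{1/(\alpha-1)}=z\cdot z^{-(\alpha-2)/(\alpha-1)}\le za^{4-\alpha}\le a\omega/Y.$$

Thus $k\lesssim Ka\omega/Y\approx T\pi q$, which is (4). The resulting plan serves $\gtrsim r$ indices and has $|F|\lesssim(X/a)K\le\pi r$, so it is cheap.

*Case 4: $X>a^2$.* By (1), $Y\le a^{\alpha-3}$. Let $(U_2,S_2)$ be the union of $T$ star clusters, or of all of them if there are fewer. Then

$$|U_2|\lesssim(X/a)|S_2|.\tag{6}$$

If there are fewer than $T$ stars, then $|S_2|\gtrsim r$, and (2) and (6) give $a\lesssim1$. By (1), $X\lesssim1$ as well, so $(U_1,S')$ is good. We may therefore assume that $|S_2|=Tq$. Put

$$B=\pi|S_2|\approx Ka\omega/Y.$$

It suffices to serve $\gtrsim|S_2|$ members of $S_2$ at cost $\lesssim B$.

Trim $U_2$ over $P$ with this $B$. This gives a triple $(U_3,P_3,w_3)$ with $|P_3\setminus P|\le LB$, and a set $S_3\subseteq S_2\cap U_3$ of at least $|S_2|/L$ indices, each with at least $w_3/2$ red elements outside $P_3$. If $w_3\le4\pi$, the root $P_3$ with children $R(j)$, $j\in S_3$, is cheap. Otherwise, by Lemma 12(i), each $j\in S_3$ has at least $w_3/4$ red elements in $\Lambda\setminus P_3$.

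Group the red elements dyadically by their degree in $U_3$. By pigeonhole, there are a class

$$G=\{v\notin P_3:\Delta\le|N(v)\cap U_3|<2\Delta\}$$

and a set $S_4\subseteq S_3$ of at least $|S_3|/L$ indices, each with at least $w_3/(4L)$ red elements in $G\cap\Lambda$. Let $Z=|U_2|w_3/\Delta$. Counting incidences gives $|G|\le Z$, and the degree bound in Lemma 4 gives $Z\ge B$. Define $\kappa>0$ by

$$Z=(aK/\omega)\,\kappa^\alpha.$$

The set $G$ takes $O(T)$ lines, so Lemma 12(iii) gives $|G\cap\Lambda|\lesssim\kappa K$.

Apply Lemma 6 to $S_4$ and $G\cap\Lambda$, and pair each star with $N(v)\cap U_3$. Using (6), the resulting clusters have size $q'$ and ratio at most $\xi$, where

$$q'\gtrsim\frac{|S_2|w_3}{\kappa K}\ge\frac B{\kappa K},\qquad\xi=\frac{2\Delta}{q'}\lesssim\frac{X\kappa K}{aZ}=\frac{X\omega}{a^2\kappa^{\alpha-1}}.\tag{7}$$

Apply Lemma 10 to these clusters with $P'=P_3$, obtaining $F$ and $k$. By (5) and (7),

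$$\kappa k\lesssim\Gamma K,\qquad\text{where}\quad\Gamma=(X\omega^2/a^3)^{1/(\alpha-1)}.\tag{8}$$

We claim that

$$\Gamma\le a\omega/Y^2\qquad\text{and}\qquad\Gamma^\alpha\le\omega^4/Y^2.\tag{9}$$

Since $\omega>1$ and $\alpha>3$, the powers of $\omega$ on the right dominate those on the left, and we may drop them. After substituting $X\le a^{\alpha-1}/Y$, the two claims reduce to

$$Y^{2\alpha-3}\le a^3\qquad\text{and}\qquad Y^{\alpha-2}\le a^{\alpha(4-\alpha)}.$$

Both follow from $Y\le a^{\alpha-3}$, because $(\alpha-3)(2\alpha-3)=3$ and $(\alpha-3)(\alpha-2)=\alpha(4-\alpha)$.

The first inequality in (9), with (7) and (8), gives

$$T\pi q'=\frac{Kq'}Y\gtrsim\frac B{\kappa Y}\approx\frac{Ka\omega}{\kappa Y^2}\ge\frac{\Gamma K}\kappa\gtrsim k.$$

So (4) holds, and Lemma 10 supplies a plan that serves $\gtrsim|S_2|$ indices. The second inequality in (9), with $Z\ge B$, bounds its root:

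$$|F|\lesssim\xi k\lesssim\frac{X\Gamma K^2}{aB}=\frac{\Gamma^\alpha a^2K^2}{\omega^2B}\le\frac{(Ka\omega/Y)^2}B\lesssim B.$$

Replacing the root label by $P_3\cup F$ gives a cheap plan of depth 2 over $P$. ■

This completes the proofs of Theorems 9, 3 and 2.

## 5 A barrier at the exponent 4

The *low-degree heuristic* [15, 17] regards the failure of all tests of degree $D$ as evidence that time $2^{\tilde\Omega(D)}$ is needed. We apply it to a planted dense subhypergraph (cf. [10, 13]), turned into a red-blue instance in the spirit of [11]. Notation in this section is independent of the preceding two.

Let $A\ge2$, $N$ and $k$ be positive integers. Put $r=NA$, $p=1/(A^2k^3)$ and $n=r/p$. Assume that $k\ge4\log_2n$; the case of interest is $k=\Theta(\log n)$.

Split the $n$ attributes into $r$ equal blocks. There are $r$ positive examples, namely the indicator vectors of the blocks. There are $4r$ negative examples, indexed by $V=[N]\times[4A]$. Attribute $j$ is true on exactly those negative examples that appear in a tuple $t_j\in V^k$. An *instance* is the uniform distribution on these $5r$ examples. A test has *degree $D$* if it is a sum of functions that each depend on at most $D$ of the tuples (cf. [6]).

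**Theorem 13** *Suppose that $1\le D\le n/(4A^4k^8)$. There are two distributions on instances such that, as $n\to\infty$:*

1. *under the first, with probability $1-o(1)$, every disjunction of positive probability has conditional error at least $1/2$;*
2. *under the second, with probability $1-o(1)$, some disjunction has probability at least $1/10$ and conditional error at most $2/A$;*
3. *every test $\phi$ of degree $D$ satisfies $|\mathbb E_2\phi-\mathbb E_1\phi|\le o(1)\sqrt{\mathrm{Var}_1\phi}$.*

**Proof:** Put $\lambda=N/(4A)$. The hypothesis says that $\lambda\ge Dk^5$.

In the first distribution, the tuples are independent and uniform. The probability that, for some $1\le s\le r$, some $s$ attributes cover at most $s$ negative examples is at most $\sum_{s\ge1}(4rn\,4^{-k})^s=o(1)$. Outside this event, every monotone disjunction covers at least as many negative examples as positive ones. So does every disjunction with a negated literal, since it covers at least $4r-k\ge r$ negative examples. This proves part 1.

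For the second distribution, let $H\subseteq V$ be the graph of a uniformly random function $[N]\to[4A]$, and put $f_H=4A\cdot\mathbf 1_H-1$. Given $H$, the tuples are independent. With probability $p$, a tuple is *planted*, meaning uniform in $H^k$. Otherwise its entries are independent, with density $1-\frac p{1-p}f_H\ge0$ relative to the uniform distribution.

The planted attributes cover at most $N$ negative examples. Each block independently contains a planted attribute with probability at least $1-1/e$. With high probability they therefore cover at least $r/2$ positive examples, which proves part 2.

For part 3, the likelihood ratio of a single tuple given $H$ is

$$M_H(v_1,\dots,v_k)=\sum_{I\subseteq[k]}c_{|I|}\prod_{i\in I}f_H(v_i),\qquad c_i=p+(1-p)\Big(\frac{-p}{1-p}\Big)^i.$$

Here $c_0=1$, $c_1=0$, and $|c_i|\le2p$ for $i\ge2$. Let $H'$ be an independent copy of $H$, and let $y=\mathbb E_v[f_Hf_{H'}]=|H\cap H'|/\lambda-1$. Since $f_H$ has mean zero,

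$$\psi:=\langle M_H,M_{H'}\rangle-1=\sum_{i\ge2}\binom kic_i^2y^i.$$

Expand $\prod_jM_H(t_j)$ into products of the centered factors $M_H(t_j)-1$. Products over different index sets are orthogonal, and products of more than $D$ factors are orthogonal to $\phi$. By Cauchy–Schwarz, it suffices to show that

$$\mathbb E_{H,H'}\sum_{d=1}^D\binom nd\psi^d=o(1).$$

The variable $|H\cap H'|$ is binomial with mean $\lambda$. Hence $\Pr[|y|\ge u]\le2e^{-\lambda u^2/3}$ for $0\le u\le1$.

If $|y|\le1/k$, then $n|\psi|\le4np^2k^2y^2=16\lambda y^2/k$. The sum is then at most $e^{16\lambda y^2/k}-1$, and by the tail bound this event contributes $O(1/k)$.

The event $|y|>1/k$ has probability at most $2e^{-\lambda/(3k^2)}$. We always have $|\psi|\le(1+4A)^k\le n^k$, so the sum is at most $e^{O(Dk^2)}\le e^{O(\lambda/k^3)}$. This event therefore contributes $o(1)$. ■

**Discussion.** Theorem 13 is unconditional, but reading it as a bound on running time is heuristic, and general forms of the low-degree conjecture have counterexamples [7]. With that caveat, the best exponent of $A$ in the range $A\le n^{0.186}$ lies between $3.686$ and $4$.

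## 6 Applications

For abduction and planning, [16] proposes $k$-DNF conditions. These are disjunctions over the $N=O(n^k)$ terms of width at most $k$. Theorem 2, with $N$ in place of $n$, therefore returns a $k$-DNF with factor $\tilde O(A)$ in time $2^{\tilde O(N/A^\alpha+\sqrt N/A)}$.

Theorem 3 includes Red-Blue Set Cover, in which every blue element must be covered. It also includes Minimum $k$-Union, in which each set has its own blue element. Finally, color the positive examples of a sample blue and the negative ones red, and try every target $s$. This yields a disjunction whose number of mistakes is within a factor $\tilde O(A)$ of the minimum, which is the empirical problem behind proper agnostic learning.

## 7 Directions for future work

The evident question is whether the exponent 4 can be attained. Our analysis is tight in two places: in Case 3 when $X\omega=a^{3/2}$, and in Case 4 when $X=a^2$ and $\omega=1$. In both, the loss comes from (2), whose exponent is tied to the exponent we are trying to prove. Plans of greater depth might allow a stronger inequality.

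The term $\sqrt n/A$ is needed only so that groups of $Y$ literals can be searched exhaustively. Removing it would give factor $\tilde O(n^{1/\alpha})$ in quasi-polynomial time. Removing it and also reaching the exponent 4 would meet the conjectured threshold $n^{1/4}$.

## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

[2] P. Awasthi, A. Blum, and O. Sheffet. Improved guarantees for agnostic learning of disjunctions. In *Proc. COLT*, 2010.

[3] N. Bansal, P. Chalermsook, B. Laekhanukit, D. Nanongkai, and J. Nederlof. New tools and connections for exponential-time approximation. arXiv:1708.03515, 2017.

[4] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *Proc. STOC*, 2010.

[5] É. Bonnet, M. Lampis, and V. Th. Paschos. Time-approximation trade-offs for inapproximable problems. arXiv:1502.05828, 2015.

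[6] M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. In *Proc. COLT*, 2021.

[7] R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. K. Kothari. The quasi-polynomial low-degree conjecture is false. arXiv:2505.17360, 2025.

[8] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li. Approximation algorithms for directed Steiner problems. *J. Algorithms*, 33(1), 1999.

[9] E. Chlamtáč, M. Dinitz, C. Konrad, G. Kortsarz, and G. Rabanca. The densest $k$-subhypergraph problem. In *Proc. APPROX*, 2016.

[10] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. In *Proc. SODA*, 2017. arXiv:1611.07866.

[11] E. Chlamtáč, Y. Makarychev, and A. Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. In *Proc. APPROX*, 2023. arXiv:2302.00213.

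[12] M. Cygan, Ł. Kowalik, and M. Wykurz. Exponential-time approximation of weighted set cover. *Information Processing Letters*, 109(16), 2009.

[13] A. Dhawan, C. Mao, and A. S. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135, 2023.

[14] I. Diakonikolas, D. M. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

[15] S. B. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

[16] B. Juba. Conditional distribution search. Manuscript, August 2014.

[17] D. Kunisky, A. S. Wein, and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

[18] D. Peleg. Approximation algorithms for the Label-Cover$_{\mathrm{MAX}}$ and Red-Blue Set Cover problems. *J. Discrete Algorithms*, 5(1), 2007.

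[19] M. Zhang, T. Mathew, and B. Juba. An improved algorithm for learning to perform exception-tolerant abduction. In *Proc. AAAI*, 2017.
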